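# A Bode–Fano Limit on Plug-and-Play Hybrid Representations of AC Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallinan and Lestas remove unstable subsystem poles with a filter that blends the power (*PQ*) model of a bus into its impedance (*IV*) model. We bound how closely the result can follow the *IV* model if their Nyquist condition is to survive the connection of unloaded droop buses. We work mainly with a class of stable grids that have quasi-static lossless lines, local loads and decoupled devices with passive frequency dynamics. At a droop bus with gain $k_\omega$ and reactive power $Q>0$, every such filter, of any order or matrix structure, leaves a peak relative error above the frequency $\Omega$ of at least $2x/(e^{\pi x-1}+1)$, where $x=\Omega/(k_\omega Q)$. For general frequency dynamics with uniformly positive damping, we give the corresponding exponent. If the integrated damping is below $\pi Q/2$, no such filter exists. For scalar filters at droop buses, the loss of passivity above $\Omega$ can be made arbitrarily small only if $\Omega\ge k_\omega Q$, and its decay with filter order is limited by a Zolotarev rate. At zero active power, matching constructions show that the thresholds, the exponent, the rate and the leading constant are exact.

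## I. Introduction

Decentralised stability certificates are easiest to apply when every subsystem is stable. In AC grids, this often fails in both standard representations [1]–[3]. A droop bus that supplies reactive power has a slow unstable pole in the *IV* model, and a series passive element can give fast unstable poles in the *PQ* model. Hallinan and Lestas [2] therefore introduce a *hybrid* representation, in which a stable filter moves from one model to the other as frequency increases.

The filter has two tasks. It must make the bus stable, and it must keep the characteristic loci of the grid off the ray $(-\infty,-1]$. The first task is addressed in [2] by a timescale argument, and a third-order filter is selected for a case study. The filter also adds an indefinite shunt to the network, which perturbs the decentralised conditions. One would like a better design to make this shunt negligible from as low a frequency as possible. We determine how far that can be done.

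We first show that a filter which tolerates the connection of two unloaded droop buses must obey one scalar inequality at each frequency. This holds for arbitrary full-order devices. We then consider a class of *reference grids*, all of which are stable, so that any failure of the certificate is due to the representation. At zero active power, the strict form of the inequality is also sufficient on this class, given a suitable filter in the voltage channel.

Three limits follow for reference grids. A filter exists only if the bus has enough integrated damping (Theorem 3). When the damping is uniformly positive, the added shunt has a positive floor that no order or matrix structure removes (Theorems 5 and 6). For scalar filters at droop buses, the non-passive part of the shunt can be suppressed only above $k_\omega Q$, and only geometrically in the order (Theorem 8). Each limit is matched by a construction at zero active power. For droop buses, the limits do not depend on inertia, although inertia can make the unstable pole arbitrarily slow.

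Related frequency-dependent representations appear in [4]–[6]. Limitations of passivity tests on converter models are studied in [7], [8], and integral constraints on closed-loop recovery in [9]. We know of no earlier bound on the blending filter itself. The tools we use are classical. Testing against nearly lossless neighbours follows the converse passivity argument of Colgate and Hogan [10]. The integral constraints descend from Bode [11] and Fano [12], and similar sum rules limit passive approximation [13]. The rate argument adapts the potential-theoretic method of Gonchar [14].

Our bounds concern the representation and Nyquist condition of [2]. They do not restrict certificates built on other homotopies, such as [15].

Section II collects the classical results, and Section III gives the model. Section IV characterises plug-and-play filters, and Sections V and VI derive their limits. Section VII gives numerical values. Longer proofs are in the Appendix.

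## II. Mathematical Background

### A. Notation and Definitions

We write $\mathbb C_+$ and $\bar{\mathbb C}_+$ for the open and closed right half-planes. The set $\mathbf{RH}_\infty$ contains the proper real-rational functions, scalar or matrix, with no poles in $\bar{\mathbb C}_+$. The spectral norm is $\|\cdot\|$, the spectrum is $\sigma(\cdot)$, and the Laplace transform of $u$ is $\hat u$.

A real-rational function $R$ of degree $n$ in $\omega^2$, bounded for real $\omega$, equals $\Re f(j\omega)$ for a unique $f\in\mathbf{RH}_\infty$ of degree $n$. Moreover [11],

$$f'(0)=\frac2\pi\int_0^\infty\frac{R}{\omega^2}\,d\omega\ \text{ if } f(0)=0,\qquad \lim_{s\to\infty}sf(s)=\frac2\pi\int_0^\infty R\,d\omega\ \text{ if } f(\infty)=0. \tag{1}$$

We repeatedly use the smoothed step
$$\chi_n(\omega):=\frac{(n+1)\omega^{2n}}{1+n\omega^{2n}}.$$
It satisfies $0\le\chi_n\le\min(1+1/n,\,8\omega^2)$, is at least $1$ for $\omega\ge1$, and tends to the indicator of $[1,\infty)$. Let $a_n\in\mathbf{RH}_\infty$ have real part $\chi_n$. Then $a_n(0)=0$, and $a_n'(0)\to2/\pi$ by (1).

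### B. Classical Results

**(F1) Bode–Fano inequality [11], [12].** If $\Gamma\in\mathbf{RH}_\infty$ is scalar and $\Gamma(0)=1$, then
$$\frac2\pi\int_0^\infty\log\frac1{|\Gamma(j\omega)|}\,\frac{d\omega}{\omega^2}\le-\Gamma'(0),$$
with equality if $\Gamma$ has no zeros in $\mathbb C_+$.

**(F2) Krein extension [16].** Let $c>0$ and let $k\in L^1(-T,T)$ be real and even. Suppose that $u\mapsto cu+\int_0^Tk(\cdot-t)u(t)\,dt$ is strictly positive on $L^2(0,T)$. Then $k$ has a real even extension in $L^1(\mathbb R)$ with $c+\int_{\mathbb R}k(t)e^{-j\omega t}dt>0$ for all real $\omega$.

**(F3) Hankel bound [17].** For a strictly proper scalar $f\in\mathbf{RH}_\infty$ of degree $n$, $\|f\|_\infty$ is at most $2n$ times the Hankel norm. The latter is at most $\sup_\omega|f(j\omega)-f(-j\omega)|$. Hence $\|f\|_\infty\le4n\sup_\omega|\Im f(j\omega)|$.

**(F4) Two intervals [18], [19].** For $0<\kappa<1$, let
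$$q(\kappa):=\exp\big(-\pi K(\sqrt{1-\kappa^2})/K(\kappa)\big),$$
where $K$ is the complete elliptic integral of the first kind, as a function of the modulus. Let $\mathcal G$ be the Green function of $\mathbb C\setminus[1,\infty)$.

- There is a probability measure on $[0,\kappa^2]$ whose Green potential equals $\log(1/q(\kappa))$ on that interval.
- The Green potential of a compactly supported measure nowhere exceeds its supremum on the support.
- For each $n$, there is a real-rational $r$ of degree $n$ with $\sup_{[0,\kappa^2]}|r|\le4q(\kappa)^n\inf_{[1,\infty)}|r|$.

## III. Grid Model

### A. Review of the Hybrid Model

In the *PQ* model of [2], the transfer function $G_i$ of bus $\nu_i$ maps $-(\Delta P_i,\Delta Q_i)$ to $(\Delta\delta_i,\Delta V_i/V_i)$. The stable network system $N_{PQ}$ closes the loop. The equilibrium powers define
$$W_i=\begin{bmatrix}-Q_i&P_i\\P_i&Q_i\end{bmatrix}.$$
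A *filter* is any $F_{L,i}\in\mathbf{RH}_\infty^{2\times2}$ with $F_{L,i}(0)=I$ and $F_{L,i}(\infty)=0$. It is *scalar* if it is a multiple of $I$, as in the case study of [2]. With $F_{H,i}=I-F_{L,i}$, the hybrid model is

$$\widetilde G_i=(G_i^{-1}+W_iF_{H,i})^{-1},\qquad\widetilde N_H=N_{PQ}-\oplus_iW_iF_{H,i}. \tag{2}$$

Up to static changes of coordinates, $F_{L,i}\equiv0$ would give the *IV* model. Thus $W_iF_{L,i}$ is the shunt by which the two networks differ.

We call a bus system or a closed loop *stable* if it has at most one pole at the origin and no other pole in $\bar{\mathbb C}_+$. The combined criterion of [2] requires each $\widetilde G_i$ to be stable. Each of its alternative tests, centralised or decentralised, then serves to establish the *loci condition*

$$-1\notin\sigma\big(\tau(\oplus_i\widetilde G_i(s))\widetilde N_H(s)\big)\quad\text{for all }\tau\in[0,1]. \tag{3}$$

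A bound derived from (3) therefore holds for every choice of multipliers. Where the $\widetilde G_i(s)$ are finite and invertible, (3) is equivalent to non-singularity, for all $\tau\in[0,1]$, of

$$A_\tau:=\oplus_i\big(G_i^{-1}+(1-\tau)W_iF_{H,i}\big)+\tau N_{PQ}. \tag{4}$$

### B. Reference Grids

**Definition 1.** A *reference bus* has voltage $1\angle0$ and supplies a local constant-admittance load with $P_i,Q_i\ge0$. Its dynamics are

$$G_i(s)^{-1}=\operatorname{diag}\big(s(M_is+d_i(s)),\ (1+\tau_{v,i}s)/k_{v,i}\big). \tag{5}$$

Here $k_{v,i}>0$, $M_i,\tau_{v,i}\ge0$, $d_i\in\mathbf{RH}_\infty$, $\Re d_i(j\omega)>0$ for real $\omega$, and $M_i+d_i(\infty)>0$. A *reference grid* is a connected network of such buses, joined by quasi-static lossless inductive lines.

A *droop bus* has dynamics (5) with $d_i=1/k_{\omega,i}$ and $M_i=\tau_{\omega,i}/k_{\omega,i}$. This is the model for which [2] exhibits the unstable *IV* pole. A bus is *idle* if $P_i=Q_i=0$, in which case its filter has no effect.

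Let $\mathcal L$ be the Laplacian of the line susceptances. With angles ordered before voltages, a reference grid has

$$N_{PQ}=\begin{bmatrix}\mathcal L&\operatorname{diag}(2P_i)\\0&\mathcal L+\operatorname{diag}(2Q_i)\end{bmatrix}. \tag{6}$$

Every reference grid is stable. Indeed, $A_1$ is block triangular. Its voltage block has positive definite Hermitian part on $\bar{\mathbb C}_+$. The same is true of its angle block divided by $s$, for $s\ne0$. By the matrix-tree theorem, the determinant of the angle block has a simple zero at the origin.

## IV. Plug-and-Play Filters

We now fix a bus with $Q>0$ and omit its index. Define
$$\ell(s):=-\frac{[WF_L(s)]_{11}}{Q},\qquad D(\omega):=\frac{\Im[G(j\omega)^{-1}]_{11}}{\omega}.$$
Then $\ell\in\mathbf{RH}_\infty$, $\ell(0)=1$, $\ell(\infty)=0$ and $|\ell|\le\|WF_L\|/Q$. A scalar filter equals $\ell I$. The function $D$ is the damping coefficient of the device at fixed voltage magnitude. For a reference bus, $D(\omega)=\Re d(j\omega)$.

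**Definition 2.** A filter for a reference bus is *plug-and-play* if $\widetilde G$ is stable and (3) holds at all $s=j\omega$, $\omega>0$, in every reference grid whose other buses are idle.

Such a filter may be tuned to the device and its setpoint. It need only tolerate connections that preserve both the operating point and the stability of the grid.

### A. Necessary and Sufficient Conditions

The necessary condition does not require a reference grid.

**Lemma 1.** *Consider any grid (2) with stable hybrid buses. Let $\nu_i$ have $Q>0$, and let $G_i^{-1}$ be finite at $j\omega$, where $\omega>0$. Suppose that (3) holds at $j\omega$ whenever two idle droop buses are attached to $\nu_i$ by quasi-static lossless inductive lines. Then*

$$D(\omega)+Q\,\frac{\Im\ell(j\omega)}{\omega}\ge0. \tag{7}$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *Consider a reference grid with all $P_i=0$. At each bus with $Q_i>0$, use a filter $\operatorname{diag}(\ell_i,\ell_i^v)$ such that $\Re\ell_i^v(j\omega)\le1$ and (7) is strict for all $\omega\ge0$, taking the limit at $\omega=0$. Then the hybrid buses are stable and (3) holds on $\bar{\mathbb C}_+\setminus\{0\}$. In particular, these filters are plug-and-play.*

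*Proof:* Put $t=1-\tau$ and $\phi_i=M_is+d_i-tQ_i(1-\ell_i)/s$. By (4)–(6), $A_\tau$ is block diagonal, with blocks
$$s\big(\operatorname{diag}(\phi_i)+\tau\mathcal L/s\big),\qquad\operatorname{diag}\Big(\tfrac{1+\tau_{v,i}s}{k_{v,i}}+tQ_i(1-\ell_i^v)+2\tau Q_i\Big)+\tau\mathcal L.$$
We have $\phi_i-M_is\in\mathbf{RH}_\infty$ and $\Re\phi_i(j\omega)=D_i+tQ_i\Im\ell_i/\omega>0$. The minimum principle gives $\Re\phi_i>0$ and $\Re(1-\ell_i^v)\ge0$ on $\bar{\mathbb C}_+$. Taking Hermitian parts, after dividing the first block by $s$, shows that both blocks are non-singular there for $s\ne0$. The case $\tau=0$ gives stability of the buses. ∎

### B. Existence

Inequality (7) says that the filter may consume no more damping than the device provides. The total that it consumes is fixed.

**Theorem 3.** *For a reference bus with $Q>0$, let $\mathcal D:=\frac2\pi\int_0^\infty D(\omega)\,d\omega\in(0,\infty]$. If $Q>\mathcal D$, no plug-and-play filter exists. If $Q<\mathcal D$ and $P=0$, one exists.*

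*Proof:* Applying (1) to $(1-\ell)/s$ gives $\frac2\pi\int_0^\infty(-\Im\ell/\omega)\,d\omega=1$. Integrating (7) therefore gives $Q\le\mathcal D$.

For the converse, use Lemma 2 with $\ell^v=1/(s+1)$. If $d(\infty)>0$, then $\inf D>0$ and $\ell=c/(s+c)$ works for large $c$. If $d(\infty)=0$, take $\ell=1-sd/\mathcal D$. Then $\ell(\infty)=0$ by (1), and the left side of (7) is $(1-Q/\mathcal D)D>0$. ∎

## V. Limits on Approximating the *IV* Model

### A. A Bound for General Devices

The next lemma uses (7) only below $\Omega$.

**Lemma 4.** *Let $D$ be continuous on $[0,\Omega]$, and let (7) hold on $(0,\Omega)$. Then*

$$\sup_{\omega\ge\Omega}\Re\ell(j\omega)\ge1-\frac2{\pi Q}\int_0^\Omega\frac{\Omega D(\omega)}{\sqrt{\Omega^2-\omega^2}}\,d\omega. \tag{8}$$

*For every real $u\in L^2(0,T)$ with $\int u=1$, we also have*

$$\|u\|_1^2\,e^{\pi T\Omega/2}\sup_{\omega\ge\Omega}|\ell(j\omega)|\ge1-\frac2{\pi Q}\int_0^\infty\frac{D(\Omega\tanh(y/\Omega))}{\cosh(y/\Omega)}\,|\hat u(jy)|^2\,dy. \tag{9}$$

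*Proof:* See Appendix B. ∎

With Lemma 1, this bounds the shunt for a full-order device using only its damping coefficient on $[0,\Omega]$.

### B. The Error Floor

For a reference bus, define the smallest relative error above $\Omega$ by
$$\gamma(\Omega):=\inf_{F_L}\ \sup_{\omega\ge\Omega}\frac{\|WF_L(j\omega)\|}{Q}.$$
The infimum is over all plug-and-play filters, of any order and structure. Let $T^\star$ be the supremum of the $T$ for which

$$\frac2\pi\int_0^\infty D(\omega)|\hat u(j\omega)|^2d\omega\ge Q\Big(\int_0^Tu\,dt\Big)^2\quad\text{for all real }u\in L^2(0,T). \tag{10}$$

Equivalently, $T^\star$ is the longest time horizon over which $d(s)-Q/s$ is passive. Parseval's identity gives $2\inf D\le QT^\star\le2\sup D$.

**Theorem 5.** *Consider a reference bus with $Q>0$ and $\inf D>0$. Then $\gamma(\Omega)>0$ for every $\Omega>0$, and*
$$\liminf_{\Omega\to\infty}\frac{\log\gamma(\Omega)}\Omega\ge-\frac\pi2T^\star.$$
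*If $P=0$, the limit exists and equals $-\pi T^\star/2$.*

*Proof:* See Appendix C. ∎

For a droop bus, put $p:=k_\omega Q$, so that $T^\star=2/p$. Inequality (7) now says that $1+p\ell/s$ is positive real. Making $\ell$ small on a band is therefore the problem of matching a series capacitance $1/p$ to a unit resistance on that band.

**Theorem 6.** *At a droop reference bus with $Q>0$, every plug-and-play filter satisfies*

$$\int_0^\infty\log\Big|1+\frac{2j\omega}{p\,\ell(j\omega)}\Big|\,\frac{d\omega}{\omega^2}\le\frac\pi p, \tag{11}$$

*and the integrand is non-negative. With $x=\Omega/p$,*

$$\gamma(\Omega)\ge\frac{2x}{e^{\pi x-1}+1}. \tag{12}$$

*If $P=0$ and $e^{\pi x-1}>2$, then also*

$$\gamma(\Omega)\le\frac{2x}{e^{\pi x-1}-2}. \tag{13}$$

*Proof:* See Appendix D. ∎

**Remark 1.** Because the integrand in (11) is non-negative, peaks below $\Omega$ cannot buy attenuation beyond (12), however large they are.

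**Remark 2.** When $P=0$, the unstable *IV* pole is the positive root of $s(1+\tau_\omega s)=p$. It tends to zero as $\tau_\omega\to\infty$, while (12) is unchanged. Placing the cutoff well above this pole is therefore not enough for plug-and-play certification.

## VI. Loss of Passivity under Scalar Filters

The positive-real test of [1], [2] depends only on the Hermitian part of the shunt, which is not subject to (12). For a scalar filter at a reference bus, the shunt admittance in *IV* coordinates is
$$\ell(s)\begin{bmatrix}P&-Q\\-Q&-P\end{bmatrix}.$$
Its Hermitian part has eigenvalues $\pm\sqrt{P^2+Q^2}\,\Re\ell$. We therefore define
$$\rho_n(\Omega):=\inf_\ell\ \sup_{\omega\ge\Omega}|\Re\ell(j\omega)|,$$
over scalar plug-and-play filters with $\deg\ell\le n$.

### A. An Explicit Family

**Lemma 7.** *For $n\ge1$, let $\theta_k=\pi(2k-n-1)/(2n+1)$ and*
$$e_n(s):=\prod_{k=1}^n(1+se^{j\theta_k}),\qquad\lambda_n(s):=\frac{1+s(-s^2)^n}{e_n(s)e_n(-s)}-s.$$
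*Then $\lambda_nI$ is a filter, $\deg\lambda_n\le n$, and for $\omega>0$,*

$$-\frac{\Im\lambda_n(j\omega)}\omega\le1,\qquad0<\Re\lambda_n(j\omega)\le\frac1{1+\omega^{2n}}. \tag{14}$$

*Proof:* See Appendix E. ∎

By Lemma 2, $\lambda_n(s/c)I$ is plug-and-play at a droop reference bus with $P=0$ whenever $c>p$.

### B. Threshold and Optimal Rate

**Theorem 8.** *At a droop reference bus with $P=0$ and $Q>0$,*
$$\lim_{n\to\infty}\rho_n(\Omega)=1-\frac\Omega p\quad\text{if }0<\Omega\le p,\qquad\lim_{n\to\infty}\rho_n(\Omega)^{1/n}=q\Big(\frac p\Omega\Big)\quad\text{if }\Omega>p.$$
*The corresponding lower bounds also hold when $P>0$.*

*Proof:* See Appendix F. ∎

For large $\Omega/p$, the optimal rate per unit of degree is asymptotic to $(p/4\Omega)^2$.

Redesigning the filter for each grid does not remove the threshold. Even for a single bus, it lowers it only by the factor $2/\pi$.

**Proposition 9.** *Consider the grid formed by one droop reference bus with $P=0$, $Q>0$ and $\tau_\omega=0$. Over scalar filters for which $\widetilde G$ is stable and (3) holds for all $s=j\omega$, $\omega>0$, in this grid alone,*
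$$\inf_\ell\ \sup_{\omega\ge\Omega}|\Re\ell(j\omega)|=\max\Big(0,\ 1-\frac{\pi\Omega}{2p}\Big).$$

*Proof:* See Appendix G. ∎

## VII. Case Study: Droop and Governor Dynamics

### A. Droop Bus

Take a 5% droop at 60 Hz, so that $k_\omega=18.85$, with $P=0$ and $Q=0.5$ p.u. Then $p\approx9.4$ rad/s, and Theorem 6 gives the following bounds.

| $\Omega$ | Lower bound on $\gamma$ | Upper bound on $\gamma$ |
|---|---|---|
| $p$ | 0.210 | 0.308 |
| $2p$ | 0.0202 | 0.0206 |
| $3p$ | 0.001315 | 0.001317 |

### B. Governor-Controlled Bus

The governor model in [2], with 5% droop, corresponds to
$$d(s)=\frac1{18.85}\,\frac{1+2.1s}{(1+0.5s)(1+7s)}.$$
Its real part has the sign of $1+12.25\omega^2$, so any $M>0$ gives a reference bus. By (1), $\mathcal D=0.6/18.85<0.032$. Hence no plug-and-play filter exists for $Q\ge0.032$ p.u., although every reference grid containing this bus is stable.

This model has no damper windings or stabiliser. The conclusion therefore does not apply directly to the full-order machines of [2].

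### C. Third-Order Filters

The filter used in [2] has $1-\ell=s^3/(s^3+27s^2+405s+3375)$. It satisfies $\Re\ell(j\omega)\sim(18/\omega)^2$ as $\omega\to\infty$. Since $-\Im\ell(18j)>1$, it violates (7) at every droop bus with $p\ge18$. In comparison,
$$\lambda_3(s)\approx\frac{1+1.247s+0.555s^2}{1+2.247s+2.247s^2+s^3}.$$
The filter $\lambda_3(s/18)I$ has the same order. It is plug-and-play for $P=0$ and every $p<18$, and its real part is at most $(18/\omega)^6$.

## VIII. Conclusion

At a bus that supplies reactive power, the hybrid transformation consumes a fixed total of damping. Plug-and-play certification limits how much may be consumed at each frequency. On reference grids, these two facts give a threshold for the existence of a filter, a floor on its distance from the *IV* model, and, for scalar filters at droop buses, a threshold and rate for the loss of passivity.

The matching constructions require zero active power and quasi-static lossless lines. We have not determined the optimum for non-zero active power or dynamic lines.

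## Appendix

### A. Proof of Lemma 1

Evaluate all transfer functions at $j\omega$, and suppose that (7) fails. Since $[WF_H]_{11}=Q(\ell-1)$, this means that $\Im[\widetilde G_i^{-1}]_{11}<0$. We construct a null vector of $I+\tau(\oplus_k\widetilde G_k)\widetilde N_H$ in an extended grid.

For small $\tau$, the equations of the other original buses can be solved in terms of the variables of $\nu_i$. Substitute them into the equation of $\nu_i$ and multiply by $\widetilde G_i^{-1}$. Before any extension, the resulting $2\times2$ coefficient is $A=\widetilde G_i^{-1}+O(\tau)$. Fix $\tau>0$ such that $\Im A_{11}<0$.

Now attach an idle droop bus with $G^{-1}(j\omega)=\operatorname{diag}(h,\kappa)$ through a line of susceptance $\beta/(\tau V_i^2)$. Any $\beta,\kappa>0$ can be realised. So can any $h$ with $\Im h>0\ge\Re h$, because $h=(j\omega-\tau_\omega\omega^2)/k_\omega$. Eliminating this bus adds
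$$\operatorname{diag}\Big(\frac{\beta h}{\beta+h},\ \frac{\beta\kappa}{\beta+\kappa}\Big)$$
to $A$.

For the first new bus, take $\beta_1=\kappa_1=2R$ and $h_1=j/R$. For the second, fix $\beta_2=\kappa_2>0$ with $1/\beta_2>\Re(-1/A_{11})$. Put
$$w_R:=-A_{11}-\frac{\beta_1h_1}{\beta_1+h_1}+\frac{A_{12}A_{21}}{A_{22}+R+\beta_2/2}.$$
As $R\to\infty$, $w_R\to-A_{11}$, which lies in the open upper half-plane. For large $R$, the number $h_2:=(1/w_R-1/\beta_2)^{-1}$ therefore satisfies $\Im h_2>0>\Re h_2$. With this choice, $\beta_2h_2/(\beta_2+h_2)=w_R$, and the final $2\times2$ coefficient is singular. This contradicts (3). ∎

### B. Proof of Lemma 4

Let $\Phi(z)=\hat u(z)\hat u(-z)$ to prove (9), and $\Phi\equiv1$ to prove (8). In both cases, $\Phi$ is entire, $\Phi(0)=1$ and $\Phi(jy)\ge0$.

The map $s=\Omega\tan(z/\Omega)$ takes the strip $0<\Re z<\pi\Omega/2$ onto $\mathbb C_+$. The function
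$$\frac{\ell(\Omega\tan(z/\Omega))\,\Phi(z)}{\Omega\sin(z/\Omega)}$$
is holomorphic on the closed strip, apart from a simple pole at $0$ with residue $1$. It decays exponentially as $|\Im z|\to\infty$.

Integrate around the strip, indenting at $0$, and take real parts. Writing $\omega_y=\Omega\tanh(y/\Omega)$, we obtain
$$1=\frac2\pi\int_0^\infty\frac{-\Im\ell(j\omega_y)}{\omega_y}\,\frac{\Phi(jy)\,dy}{\cosh(y/\Omega)}+\int_{\mathbb R}\frac{\Re\big[\ell(j\Omega\coth(y/\Omega))\,\Phi(\pi\Omega/2+jy)\big]}{\pi\Omega\cosh(y/\Omega)}\,dy.$$

In the first integral, (7) gives $-\Im\ell/\omega\le D/Q$. The second integral is an average, of total weight one, over frequencies of modulus at least $\Omega$. For $\Phi\equiv1$, changing variable to $\omega_y$ gives (8). In the other case, $|\Phi(z)|\le\|u\|_1^2e^{T\Re z}$ gives (9). ∎

### C. Proof of Theorem 5

*Lower bound.* Let $T>T^\star$. Some $u$ violates (10), and it can be scaled so that $\int u=1$. By dominated convergence, the right side of (9) tends to a positive constant as $\Omega\to\infty$. Lemmas 1 and 4 then give $\gamma(\Omega)\ge c\,e^{-\pi T\Omega/2}$ for some $c>0$ and all large $\Omega$. Since $\gamma$ is non-increasing, it is positive everywhere. Now let $T\downarrow T^\star$.

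*Upper bound.* Let $P=0$ and $T<T'<T^\star$. We first build a filter that contains a delay $T$, and then replace the delay by attenuation.

Write $d=d(\infty)+\hat g$ with $g\in L^1(0,\infty)$. The difference of the two sides of (10) is the quadratic form of the operator in (F2), with $c=2d(\infty)$ and $k(t)=g(|t|)-Q$. This operator is a positive multiple of the identity plus a compact operator, and it is non-negative on $L^2(0,T')$.

It is strictly positive on $L^2(0,T)$. Otherwise it would have a null vector there. The translates of that vector by amounts in $[0,T'-T]$ would span an infinite-dimensional kernel on $L^2(0,T')$, which is impossible.

Extend $k$ by (F2), and put $\psi=(g-k)/Q$ on $(0,\infty)$. Then $\psi\in L^1$ and $\psi=1$ on $(0,T)$. By continuity and the Riemann–Lebesgue lemma,

$$\inf_\omega\big(D(\omega)-Q\,\Re\hat\psi(j\omega)\big)>0. \tag{15}$$

Finite sums of decaying real exponentials are dense in $L^1(0,\infty)$. Their initial value can be adjusted by adding a fast exponential of small norm. We may thus assume, keeping (15), that $\psi_0:=\psi(\cdot+T)$ is such a sum with $\psi_0(0)=1$. Then $\ell_0:=1-s\hat\psi_0\in\mathbf{RH}_\infty$ has $\ell_0(0)=1$ and $\ell_0(\infty)=0$, and
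$$\hat\psi=(1-e^{-sT}\ell_0)/s.$$

Given $\varepsilon>0$, choose $n$ so that $a:=a_n/a_n'(0)$ has $\Re a(j\omega)\ge\pi/2-\varepsilon$ for $\omega\ge1$. Put $w(s)=T\Omega\,a(s/\Omega)$. On the imaginary axis, $\Re w\ge0$ and $|w-j\omega T|\le C\omega^2/\Omega$, with $C$ independent of $\Omega$. Therefore
$$\frac{|e^{-w}-e^{-j\omega T}|}{\omega}\le\min\Big(\frac2\omega,\frac{C\omega}\Omega\Big)=O(\Omega^{-1/2}).$$

For fixed $\Omega$, both $w$ and $w/\omega$ are bounded on the axis. Let $E_N=(1+w/N)^{-N}\in\mathbf{RH}_\infty$. As $N\to\infty$, both $E_N-e^{-w}$ and $(E_N-e^{-w})/\omega$ tend to zero uniformly there.

Take $\Omega$ large, then $N$ large, and set $\ell=E_N\ell_0$. Then $(1-\ell)/s$ is uniformly close to $\hat\psi$ on the axis, so (15) makes (7) strict. For $\omega\ge\Omega$,
$$|\ell(j\omega)|\le2\|\ell_0\|_\infty e^{-(\pi/2-\varepsilon)T\Omega}.$$
The function $\ell^v=c_v/(s+c_v)$ obeys the same bound for small $c_v>0$. By Lemma 2, $\operatorname{diag}(\ell,\ell^v)$ is plug-and-play. Let $\varepsilon\downarrow0$ and $T\uparrow T^\star$. ∎

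### D. Proof of Theorem 6

*Lower bound.* Let $Z=1+p\ell/s$. By (7), $\Re Z(j\omega)\ge0$. The only pole of $Z$ in $\bar{\mathbb C}_+$ is simple, lies at $0$ and has positive residue. Thus $Z$ is positive real, and
$$\Gamma:=\frac{Z-1}{Z+1}=\frac{p\ell}{2s+p\ell}$$
lies in $\mathbf{RH}_\infty$ with $|\Gamma|\le1$. Since $\Gamma=1-2s/p+O(s^2)$, (F1) gives (11).

Let $g=\sup_{\omega\ge\Omega}|\ell|$. If $g\ge2x$, then $g$ already exceeds the bound in (12). Otherwise, for $v\ge1$,
$$1/|\Gamma(j\Omega v)|\ge2xv/g-1\ge(2x/g-1)v.$$
Discarding the part of (11) below $\Omega$ gives $\log(2x/g-1)+1\le\pi x$. This proves (12).

*Upper bound.* Put $B=e^{\pi x-1}-1>1$. Let $\Gamma$ be the stable minimum-phase spectral factor with $\Gamma(0)=1$ and
$$|\Gamma(j\Omega v)|^{-2}=1+B^2v^2\chi_n(v)(1+v^2/n).$$
By (F1) and dominated convergence, as $n\to\infty$,
$$-\Gamma'(0)\to\frac1{\pi\Omega}\int_1^\infty\frac{\log(1+B^2v^2)}{v^2}\,dv\le\frac{\log(1+B^2)+2}{\pi\Omega}<\frac2p.$$
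Fix $n$ such that $c:=-2/\Gamma'(0)>p$, and define
$$\ell:=\frac{2s\Gamma}{c(1-\Gamma)}.$$

We have $|\Gamma|<1$ on $\bar{\mathbb C}_+\setminus\{0\}$ and $\Gamma=O(s^{-2})$ at infinity. Hence $\ell\in\mathbf{RH}_\infty$, $\ell(0)=1$ and $\ell(\infty)=0$. Also, $1+c\ell/s=(1+\Gamma)/(1-\Gamma)$ has non-negative real part, so $-\Im\ell/\omega\le1/c<1/p$. For $v\ge1$,
$$|\ell(j\Omega v)|\le\frac{2xv}{Bv-1}\le\frac{2x}{B-1}.$$
Lemma 2, with $\ell^v=c_v/(s+c_v)$ and $c_v$ small, gives (13). ∎

### E. Proof of Lemma 7

The roots of $1+s(-s^2)^n$ in $\bar{\mathbb C}_+$ are exactly the $n$ numbers $e^{j\theta_k}$. These are the roots of $e_n(-s)$, which therefore cancels. The polynomial $e_n$ is real, monic and Hurwitz. Comparing leading terms shows that $\lambda_n\in\mathbf{RH}_\infty$ with degree at most $n$, and clearly $\lambda_n(0)=1$.

On the axis,
$$\lambda_n(j\omega)+j\omega=\frac{1+j\omega^{2n+1}}{|e_n(j\omega)|^2}.$$
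This gives the first inequality in (14). Its real part gives $\lambda_n(\infty)=0$.

With $\alpha=2\pi/(2n+1)$, the Gaussian binomial theorem gives
$$|e_n(j\omega)|^2=\prod_{k=1}^n\big(1+\omega^2e^{j\alpha(2k-n-1)}\big)=\sum_{r=0}^n\omega^{2r}\prod_{i=1}^r\frac{\sin((n-i+1)\alpha)}{\sin(i\alpha)}.$$
All the sines are positive because $n\alpha<\pi$. Hence $|e_n(j\omega)|^2\ge1+\omega^{2n}$. ∎

### F. Proof of Theorem 8

*The case $\Omega\le p$.* Inequality (8) gives $\rho_n\ge1-\Omega/p$. Conversely, take $0<c<\Omega$, $0<\theta<c/p$ and
$$\ell=\theta\lambda_{n-1}(s/c)+(1-\theta)\frac C{s+C}.$$
By (14), $0<\Re\ell\le1$, and $-\Im\ell/\omega\le\theta/c+1/C<1/p$ for large $C$. Lemma 2 gives $\rho_n\le1-\theta+(c/\Omega)^{2n-2}$. Let $n\to\infty$, then $\theta\uparrow c/p$ and $c\uparrow\Omega$.

For the rest of the proof, scale frequency so that $\Omega=1>p$.

*Lower bound on the rate.* Fix $0<\kappa<c<p$ and put $\eta=1/c-1/p$. Let $\ell$ satisfy (7), have degree at most $n$, and put $\rho=\sup_{\omega\ge1}|\Re\ell|$.

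We claim that there is a $\delta>0$, depending only on $\kappa,c,p$, with the following property. If $\rho\le\delta$, then the set
$$\mathcal E:=\{\omega\in(0,1):\Re\ell(j\omega)\ge\delta\}$$
has length greater than $\kappa$.

The function $Z=1+c\ell/s$ is positive real, with $\Re Z(j\omega)\ge c\eta$ and $\Im Z(j\omega)=-c\,\Re\ell/\omega$. Hence $\vartheta:=-\frac2\pi\arg Z(j\omega)$ satisfies

$$\vartheta_+\le\min\Big(1,\ \frac{(\Re\ell)_+}{\eta\omega}\Big), \tag{16}$$

where the subscript $+$ denotes the positive part. The function $\log Z$ is $O(1/s)$ at infinity, and its only singularity in $\bar{\mathbb C}_+$ is a logarithmic one at $0$. For real $s>0$, Cauchy's formula therefore gives
$$\log Z(s)=\int_0^\infty\frac{\omega\,\vartheta(\omega)}{\omega^2+s^2}\,d\omega.$$
Subtract $\frac12\log(1+c^2/s^2)=\int_0^c\omega\,d\omega/(\omega^2+s^2)$ and let $s\downarrow0$. Since $Z\sim c/s$ and $\vartheta=1+O(\omega)$ near zero,
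$$\int_0^\infty\big(\vartheta-\mathbf 1_{[0,c]}\big)\frac{d\omega}\omega=0.$$

By (16), the part of this integral above $1$ is at most $\delta/\eta$. Below $1$, replace $\vartheta$ by $\vartheta_+$ and then $1/\omega$ by $1/c$. Neither step decreases the integral, because $\vartheta_+-\mathbf 1_{[0,c]}$ is non-positive below $c$ and non-negative above it. Thus $\int_0^1\vartheta_+\,d\omega\ge c(1-\delta/\eta)$. Using (16) outside $\mathcal E$ gives
$$|\mathcal E|\ge c(1-\delta/\eta)-\int_0^1\min\Big(1,\frac\delta{\eta\omega}\Big)d\omega.$$
The right side tends to $c$ as $\delta\downarrow0$, which proves the claim.

Assume that $\rho\le\delta$, and put $\xi=\omega^2$ and $t=-\log(1-\xi)$. The conformal map $\xi\mapsto\sqrt{1-\xi}$ shows that, on $[0,1)$,
$$\mathcal G(\xi,\xi')=\log\coth(|t-t'|/4).$$
This decreases with $|t-t'|$.

The set $\mathcal E$ is a finite union of intervals, and $t$ is increasing and convex in $\omega$. The $t$-length of $\mathcal E$ therefore exceeds that of $\{0\le\omega\le\kappa\}$. Consequently, $[0,\kappa^2]$ can be mapped into a compact subset of $\{\omega^2:\omega\in\mathcal E\}$ by an increasing piecewise translation in $t$. This map decreases no $t$-distance.

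Let $\mu$ be the image of the measure in (F4) under this map. Its Green potential is at most $\log(1/q(\kappa))$ on the image of the interval. By lower semicontinuity, the bound holds on the support, and by (F4) it holds everywhere.

The function $R(\xi)=\Re\ell(j\sqrt\xi)$ is rational, with at most $n$ poles $\xi_k$, and $|R|\le\rho$ on $[1,\infty]$. The maximum principle gives
$$\log|R(\xi)|\le\log\rho+\sum_k\mathcal G(\xi,\xi_k).$$
Integrating against $\mu$ yields $\rho\ge\delta\,q(\kappa)^n$. This also holds when $\rho>\delta$. Letting $\kappa\uparrow p$ gives $\liminf\rho_n^{1/n}\ge q(p)$. Neither lower bound has used $P=0$.

*Upper bound on the rate.* Fix $p<c<\kappa<1$. For large $n$, put
$$m=\lceil\sqrt n\rceil,\qquad N=\lfloor(n-m-1)/2\rfloor,\qquad\ell_0(s)=\lambda_m(s/c).$$
By (F4), there is a real-rational $r$ of degree $N$ with $|r|\le1/n$ on $[0,\kappa^2]$ and $|r|\ge q(\kappa)^{-N}/(4n)$ on $[1,\infty)$. Define $\ell\in\mathbf{RH}_\infty$ by
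$$\Re\ell(j\omega)=\frac{\Re\ell_0(j\omega)}{1+\omega^2r(\omega^2)^2}.$$
Then $\deg\ell\le m+2N+1\le n$, $\ell(0)=1$, $\ell(\infty)=0$ and $0\le\Re\ell\le1$.

The function $\Delta=(\ell_0-\ell)/s$ is stable and strictly proper, with degree at most $2n$. On the axis, $|\Im\Delta|=(\Re\ell_0-\Re\ell)/\omega$. This is at most $n^{-2}$ for $\omega\le\kappa$. By (14), it is at most $(c/\kappa)^{2m}/\kappa$ for $\omega\ge\kappa$. Thus (F3) gives $\|\Delta\|_\infty=O(1/n)$, and for large $n$,
$$-\frac{\Im\ell}\omega=-\frac{\Im\ell_0}\omega+\Re\Delta\le\frac1c+O(1/n)<\frac1p.$$

By Lemma 2, $\ell I$ is plug-and-play, so $\rho_n\le16n^2q(\kappa)^{2N}$. Since $2N/n\to1$, letting $\kappa\downarrow p$ completes the proof. ∎

### G. Proof of Proposition 9

Put $f=1-\ell$ and $t=1-\tau$. The matrix $A_\tau$ is diagonal, with angle entry $Q(s/p-tf)$.

*Lower bound.* The function $s/p-f$ is positive for large real $s$, so stability of $\widetilde G$ forces $f'(0)<1/p$. Stability and (3) also give $f(j\omega)\notin j[\omega/p,\infty)$ for $\omega>0$.

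Suppose that $\sup_{\omega\ge\Omega}|\Re\ell|<1-\pi\Omega/(2p)$, and let
$$g(s)=(\Omega/p)\arctan(s/\Omega)-f(s).$$
For $0<\omega<\Omega$, the first term lies in $j[\omega/p,\infty)$, so $g(j\omega)\notin-j[0,\infty)$. For $\omega>\Omega$, we have $\Re g(j\omega)<0$. As $s\to j\Omega$ in $\bar{\mathbb C}_+$, $\Im g\to+\infty$.

Along the upper imaginary axis, indented to the right at $j\Omega$, $\arg g$ therefore stays in $(-\pi/2,3\pi/2)$. It starts at $\pi/2$ because $g'(0)>0$, and it ends at $\pi$. The lower axis contributes the same increase, and an indentation to the right of the origin contributes $\pi$. Thus $\arg g$ increases by $2\pi$ around a clockwise contour within which $g$ is holomorphic. This contradicts the argument principle.

*Upper bound.* For $0<\theta<\min(1,\pi\Omega/(2p))$, take
$$f=\frac{n\theta}{n+1}\,a_n(s/\Omega)+(1-\theta)\frac s{s+C}.$$
Then $f(0)=0$, $f(\infty)=1$, and $0<\Re f(j\omega)\le1$ for $\omega>0$. For large $n$ and $C$, we also have $f'(0)<1/p$.

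For each $t\in[0,1]$, the function $1-tpf/s$ therefore has no zero on the imaginary axis or at infinity. By homotopy from $t=0$, it has none in $\mathbb C_+$. The voltage entry of $A_\tau$ has positive real part, so $\widetilde G$ is stable and (3) holds.

For $\omega\ge\Omega$, we have $0\le\Re\ell\le1-n\theta/(n+1)$. Let $n\to\infty$, and then let $\theta$ tend to its upper limit. ∎
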